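# A Yield Law for Purification Beyond the √T Ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi, Xiao, Bai and Calhoun showed that a balanced mixture of $R$ sources has kurtosis above the sampling noise of $T$ observations only if $R\lesssim\sqrt T$. They proposed restoring contrast by isolating a few sources. We determine how far this *purification* can go for sources with power-law tails of index $\nu>4$. Put $q=\min(\nu-4,4)$. For $R\ll T\ll R^{1+q/4}$, the governing quantity is
$$m_*=R^{1-\nu/2}\,T\,(T/R)^{\nu/q}.$$
When $m_*$ grows polynomially, a polynomial-time procedure isolates $m_*R^{-o(1)}$ sources. A low-degree lower bound matches this exponent when the data include a vanishing fraction of Gaussian noise directions. In this sense the $\sqrt T$ ceiling can be raised by a power of $T$ exactly when $\nu<12$. For Student-$t$ sources with eight degrees of freedom, $m_*=T^3/R^5$ and the ceiling is $T^{3/5}$.

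## I. Introduction

Kurtosis-based Independent Component Analysis (ICA) searches for projections with a large fourth cumulant, usually by the FastICA iteration [1]. Bi, Xiao, Bai and Calhoun [2] showed that a balanced projection of $R$ sources has excess kurtosis $O(1/R)$. They deduced the model-order screen $R\lesssim\sqrt T$ and proved that restricting to $m\ll R$ sign-consistent sources restores contrast. Their guarantee takes the subset as given, and their heuristic for finding it requires a preliminary separation. This leaves open whether purification can be carried out once the screen fails.

Known complexity results suggest that it cannot. Under $8+\epsilon$ moments, Auddy and Yuan [3] separate all sources in polynomial time from about $R^2$ samples, and they give a low-degree lower bound at that scale. The quadratic scale also governs a single dense planted direction [4], and randomly initialized FastICA needs more samples [5]. Vempala and Xiao [6] state a near-linear sample bound for square ICA with at most one Gaussian source. That statement runs against the later evidence of [3], which we take as the benchmark, and it does not cover the noisy model in which our two bounds meet. Work on heavy-tailed ICA [7] aims at polynomial complexity under weak moment assumptions.

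Purification differs from these problems because *any* few sources will do. It can exploit the largest of all $RT$ source values, whereas a prescribed source offers only $T$ values. We show that this changes the sample exponent, even under the moment hypotheses of [2] and [3]. The results are:

- **(i)** A *purification guarantee* (Theorem 1): fixed-point iterations started at observations of large norm isolate $m_*R^{-o(1)}$ sources.
- **(ii)** A *matching lower bound* (Theorem 2): sums of arbitrary functions of $R^c$ observations at a time account for at most $m_*R^{o(1)}$ sources, as $c\to0$.
- **(iii)** A *tail-dependent model-order ceiling* (Corollary 1), which returns to $\sqrt T$ at $\nu=12$.

Starting from observations and iterating on fresh batches follows Eppert, Mukherjee and Ghoshdastidar [8], who build on [9], [10]. They study one sparse or imbalanced direction, and their upper and lower bounds differ. Our converse adapts the cumulant method of Schramm and Wein [11], in the dual form of [12], to the samplewise notion of degree in [13], [14]. We apply it after revealing the outliers of a source, which lets us treat sources that are recoverable only with polynomially small probability.

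## II. Model and Main Results

### A. Setup and Notation

The data are $T$ independent whitened observations
$$x_t=As_t+\eta_t\in\mathbb R^p,\qquad A^\top A=I_R,\qquad \eta_t\sim\mathcal N(0,I-AA^\top),\tag{1}$$
with $R\le p\le2R$ and $\eta_t$ independent of $s_t$. The case $p=R$ is square noiseless ICA. The sources are i.i.d. with a known, symmetric, unit-variance density
$$f(s)\asymp(1+|s|)^{-\nu-1},\qquad \nu>4,$$
and excess kurtosis $\kappa_0\ne0$. Standardized Student-$t$ laws with $\nu$ degrees of freedom qualify. If $a_j$ are the columns of $A$, the fourth cumulant of $u^\top x$ is $\kappa(u)=\kappa_0\sum_j(a_j^\top u)^4$.

Let $q=\min(\nu-4,4)$. Fix $1<\gamma<1+q/4$, put $T=\lceil R^\gamma\rceil$, and let $R\to\infty$. Define
$$N_*=(T/R)^{1/q},\qquad m_*=RT\Big(\frac{N_*}{\sqrt R}\Big)^{\nu}\asymp R^\mu,\qquad \mu=1+\gamma-\frac\nu2+\frac{\nu(\gamma-1)}q.\tag{2}$$
Thus $m_*$ is the order of the expected number of source values exceeding $\sqrt R/N_*$. Throughout this range, $\mu<1$.

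We use a slack factor $h=R^\varepsilon$, with $\varepsilon>0$ a sufficiently small constant. In particular, we may assume
$$N_*\le R^{1/4}h^{-10}.\tag{3}$$
Constants may depend on $f,\gamma,\varepsilon$, but not on $R$ or $A$.

The Fuk–Nagaev inequality [15] states that independent centered variables $X_i$ of total variance $\tau^2$ satisfy, for $z>0$ and $K\ge1$,
$$\mathbb P\Big(\Big|\sum_iX_i\Big|>z\Big)\le\sum_i\mathbb P(|X_i|>z/K)+2\big(eK\tau^2/z^2\big)^K.\tag{4}$$

### B. Purification from Large Observations

The procedure below is rotation equivariant, so we analyze it in coordinates where $a_j=e_j$. An observation $x$ then has independent coordinates. By (4), for fixed $2\le a\le\nu$ and $K$,
$$\mathbb P(|w^\top x|>z)\lesssim\|w\|_a^a\,z^{-a}+(\|w\|_2/z)^{2K}.\tag{5}$$

Call $u=\alpha e_j+b$, with $j\le R$ and $b_j=0$, an *$N$-start for source $j$* if
$$|\alpha|\asymp1,\qquad\|b\|_2\le N,\qquad\|b\|_4\le\begin{cases}NR^{-1/4},&\nu<8,\\ 1/h,&\nu\ge8.\end{cases}$$
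A *step at level $N$* uses $H=h^2N$ and $n=\lceil Rh^7H^q\rceil$ fresh observations. With $Z_t=u^\top x_t$ and $\psi(z)=\operatorname{sign}(z)\mathbf 1\{|z|>H\}$, it returns
$$u'=\begin{cases}\dfrac{H^{\nu-1}}n\sum_t\psi(Z_t)\,x_t,&\nu<8,\\[3mm] \dfrac1n\sum_tZ_t^3x_t-3\|u\|_2^2\,u,&\nu\ge8.\end{cases}\tag{6}$$
The second rule is kurtosis FastICA without normalization.

**Proposition 1 (One-step gain).** *If $1\le N\le N_*$ and $u$ is an $N$-start for source $j$, then $u'$ is an $(N/h)$-start for source $j$ with probability $1-O(1/h)$. The constants in the conclusion depend on those in $|\alpha|\asymp1$.*

*Proof.* Take $j=1$ and, by symmetry, $\alpha>0$.

*Case $\nu\ge8$.* Here $n\asymp Rh^{15}N^4$, $\|u\|_2\lesssim N\le n^{1/8}$, and $\|u\|_8\lesssim1$. The mean of $u'$ has coordinates $\kappa_0u_i^3\mathbf 1\{i\le R\}$. Its first coordinate is $\kappa_0\alpha^3$, and the remainder has Euclidean norm at most $|\kappa_0|\|b\|_4^3\lesssim h^{-3}$.

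Call an observation regular if $|Z|\le hn^{1/8}$ and $\|x\|_\infty\le h(Rn)^{1/8}$. By (5) with $a=8$ and $K$ large, it is irregular with probability $O(h^{-8}/n)$. Hence the whole batch is regular with probability $1-O(h^{-8})$.

Let $W_i=Z^3x_i$. By (5),
$$\mathbb P(|W_i|>zN^3)\le\mathbb P(|Z|>Nz^{1/4})+\mathbb P(|x_i|>z^{1/4})\lesssim z^{-2}.$$
On regular observations, $|W_i|\le h^4R^{1/8}\sqrt n$. Integrating the tail gives
$$\mathbb E[W_i^2;\text{regular}]\lesssim N^6\log R,\qquad\mathbb E[|W_i|;\text{irregular}]\lesssim N^3/\sqrt n.$$
Let $\xi_i$ be the batch average of $W_i\mathbf 1\{\text{regular}\}$ minus $\mathbb EW_i$, and put $\tau^2=N^2/(Rh^{14})$. Then
$$\mathbb E\xi_i^2\lesssim\tau^2,\qquad \mathbb E\xi_i^4\lesssim\tau^4+\tau^2h^8R^{1/4}/n.$$
Summing over $i$ and using $N\le R^{1/4}$ gives $\mathbb E\|\xi\|_2^2\lesssim N^2h^{-14}$ and $\mathbb E\|\xi\|_4^4\lesssim h^{-14}$. On a regular batch $u'=\mathbb Eu'+\xi$, so Markov's inequality proves the claim.

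*Case $\nu<8$.* Put $V=b^\top x$ and $\rho=nH^{-\nu}\asymp R/(hN^4)\ge h^{39}$. Since $\|b\|_\nu^\nu\le\|b\|_4^4\le N^4/R$, (5) with $K$ large gives
$$n\,\mathbb P(|V|>H/2)\lesssim\rho N^4/R+nh^{-4K}\lesssim1/h.$$
So with probability $1-O(1/h)$, every $|V_t|\le H/2$. On this event,
$$|s_{t1}|\mathbf 1\{|\alpha s_{t1}|>3H/2\}\le\psi(Z_t)s_{t1}\le|s_{t1}|\mathbf 1\{|\alpha s_{t1}|>H/2\}.$$
The batch sums of the two outer expressions have means $\asymp H\rho$ and variances $O(H^2\rho)$. The prefactor in (6) is $1/(H\rho)$, so $u'_1\asymp1$ by Chebyshev's inequality.

On the same event, $u'$ equals the vector $\tilde u$ obtained by replacing $\psi(Z)$ with $\tilde\psi=\psi(Z)\mathbf 1\{|\alpha s_1|>H/2\}$. We bound the other coordinates of $\tilde u$ without conditioning. The function
$$G(z)=\mathbb E\big[\psi(\alpha s_1+z)\mathbf 1\{|\alpha s_1|>H/2\}\big]$$
has Lipschitz constant $O(H^{-\nu-1})$, by the bound on $f$. For $i\ne1$, independence gives
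$$|\mathbb E\tilde u_i|=H^{\nu-1}\big|\mathbb E[(G(V)-G(V-b_ix_i))x_i]\big|\lesssim|b_i|/H^2\le|b_i|/h^4.$$
Also $\mathbb E|\tilde\psi x_i|^k\lesssim H^{-\nu}$ for $k=2,4$, because $x_i$ is independent of $s_1$. Thus $\xi_i=\tilde u_i-\mathbb E\tilde u_i$ satisfies
$$\mathbb E\xi_i^2\lesssim\frac1{H^2\rho}\asymp\frac{N^2}{Rh^3},\qquad\mathbb E\xi_i^4\lesssim\frac{\rho^2+\rho}{(H\rho)^4}\lesssim\frac{N^4}{R^2h^6}.$$
Summing over $i\ne1$ and applying Markov's inequality gives both required norm bounds with probability $1-O(1/h)$. ∎

Let $J$ be the largest integer with $h^{J+2+8/q}\le N_*$. For small $\varepsilon$, it is nonnegative and bounded. Put $N_0=h^J$ and $M=C_0\sqrt R/N_0$, with $C_0$ a large constant. Split the data into three equal parts and proceed as follows.

1. For each $x_t$ in the first part with $\|x_t\|_2^2\ge p+M^2/2$, create the seed $u=x_t/M$.
2. Apply steps at levels $N_0,N_0/h,\dots,1$ to each seed, and normalize the nonzero results. Each level uses its own batch from the second part, of size at most $T/h+1$, shared by all seeds.
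3. For each result $u$, average $\min\{(u^\top x_t)^4,R^{1/4}\}-3$ over the third part. Accept $u$ if this average is within $1/h$ of $\kappa_0$.
4. Go through the accepted vectors, keeping each one whose absolute inner product with every previously kept vector is at most $1/2$.

**Theorem 1 (Purification guarantee).** *Let $0<\zeta<\mu$, and take $\varepsilon$ small enough. For every $A$ in (1), with probability $1-o(1)$ the procedure returns $m\ge R^{\mu-\zeta}$ unit vectors $u_1,\dots,u_m$ such that*
$$|a_{j_i}^\top u_i|\ge1-O(R^{-\varepsilon})$$
*for distinct indices $j_1,\dots,j_m$. In particular, $\kappa(u_i)=(1-o(1))\kappa_0$ for every $i$. The expected number of arithmetic operations is $O(m_*RT)$.*

*Proof.* Call $x_t$ good for $j$ if $M\le|s_{tj}|\le2M$ and the vector $x'$ of its other coordinates satisfies
$$p-M^2/2\le\|x'\|_2^2\le C_0^2R,\qquad\|x'\|_4\le C_0R^{1/4}.$$
By (3), $M\ge C_0R^{1/4}h^{10}$. For large $C_0$, the conditions on $x'$ therefore hold with probability at least $1/2$, by the Chebyshev and Markov inequalities. So $x_t$ is good for $j$ with probability $P_0\asymp M^{-\nu}$, and it cannot be good for two sources. A good observation is selected in step 1 and gives an $N_0$-start.

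We have $TP_0\lesssim m_*/R\to0$. The number of sources with a good observation in the first part thus has mean of order
$$RTM^{-\nu}\gtrsim m_*h^{-\nu(3+8/q)}\ge R^{\mu-\zeta/2}.$$
The corresponding indicators are negatively correlated, since $1-2P_0\le(1-P_0)^2$. Their sum is therefore at least half its mean with probability $1-o(1)$.

Condition on the first part and choose one good seed for each such source. By $J+1$ applications of Proposition 1, each chosen seed becomes a $(1/h)$-start with probability $1-O(1/h)$. By Markov's inequality, at least half of them do so with probability $1-o(1)$. After normalization, these vectors have $\kappa(u)=\kappa_0+O(h^{-2})$.

By (5), the truncation in step 3 has bias $O(R^{-(\nu-4)/16})=O(h^{-2})$. There are at most $T$ candidates. By Hoeffding's inequality, all their averages lie within $h^{-2}$ of their means with probability $1-o(1)$. All the successful vectors are then accepted, and every accepted vector satisfies
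$$\max_{j\le R}u_j^2\ge\sum_{j\le R}u_j^4\ge1-O(1/h).$$
Step 4 keeps exactly one vector for each source so represented.

Finally, (4) applied to $\sum_i(x_i^2-1)$ bounds the expected number of seeds by $O(RTM^{-\nu})=O(m_*)$. Each seed costs $O(RT)$ operations. ∎

*Remark (unknown covariance).* For $\nu\ge8$, the same number of sources can be isolated in polynomial time after an unknown invertible linear map has been applied to the data. Whiten with a separate quarter of the sample. Up to rotation this produces $B^{1/2}x_t$, where $B^{-1}$ is the empirical second-moment matrix of that quarter. Since $\mathbb P(\|x\|_2^2>2p)\lesssim R^{-3}$, truncation and the matrix Bernstein inequality [16] give $\|B-I\|\lesssim\sqrt{R\log R/T}\le h^{-3}$ with probability $1-o(1)$.

Use every observation of the first part as a seed. In (6), average $Z_t^3-3Z_tZ_t'^2$ times the whitened observation, where $Z_t'$ is the projection of an independent observation. For $w=B^{1/2}u$, the update has mean $B(\kappa_0w_i^3\mathbf 1\{i\le R\})_i$, which is within $O(h^{-3})$ of the mean used above. The coordinates of $Bx$ have the same tail bound as those of $x$, by (5). Both proofs then apply with $Bx$ in the definition of regularity and with the upper bounds for good observations also imposed on $2Bx'$.

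### C. The Matching Lower Bound

An estimator has *sample degree* at most $D$ if
$$F=\sum_{|I|\le D}F_I\big((x_t)_{t\in I}\big)$$
for arbitrary square-integrable functions $F_I$. This includes degree-$D$ polynomials in bounded features of single observations, so it allows clipping and selection by norm.

To count recovered sources without labeling them, let $\Theta_r=\sum_ja_j^{\otimes r}$ for even $r$. Define the *yield* of a tensor-valued estimator by
$$Y_r(F)=\frac{(\mathbb E\langle F,\Theta_r\rangle)^2}{\mathbb E\|F\|^2}.$$
This is the squared correlation used in [11]. The best multiple of $F$ estimates $\Theta_r$ with mean squared error $R-Y_r(F)$. Knowing any $m$ sources exactly, even a data-dependent choice of them, gives yield $m$.

Theorem 1 gives yield $\Omega(R^{\mu-\zeta})$ for every large enough fixed even $r$. To see this, take $m=\lceil R^{\mu-\zeta}\rceil$ and $F=\sum_{i\le m}u_i^{\otimes r}$, and set $F=0$ if there are too few outputs or $\|F\|^2>2m$. On the success event, distinct outputs have inner products $O(h^{-1/2})$. Hence $\|F\|^2\le2m$ and $\langle F,\Theta_r\rangle\ge(1-o(1))m$.

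**Theorem 2 (Yield bound).** *Let $p-R\ge R/\log R$, and let $A$ be uniformly distributed among matrices with orthonormal columns. There is an even $r_0=r_0(\nu,\gamma)\ge4$ with the following property. For every $\zeta>0$ there is $\varepsilon>0$ such that, for large $R$ and all even $r\in[r_0,R^\varepsilon]$, every $F$ of sample degree at most $R^\varepsilon$ satisfies*
$$Y_r(F)\le R^{\mu+\zeta}.$$
*The exponent $\mu$ may have either sign.*

The proof uses the following inequality. Joint cumulants, written $\operatorname{cum}$, are taken over the hidden parameter $v$.

**Proposition 2 (Cumulant bound).** *Let $v$ take finitely many values, and let $\theta=\theta(v)$ be vector-valued. Given $v$, let $y_1,\dots,y_{T'}$ be i.i.d. with a bounded density $\ell_v\ge c_0>0$ relative to a probability measure $\Gamma$. If $F$ has sample degree at most $D$, then*
$$(\mathbb E\langle F,\theta\rangle)^2\le\mathbb E\|F\|^2\sum_{k=0}^D(T'/c_0)^kS_k,\qquad S_k=\int\big\|\operatorname{cum}(\theta,\ell_v(y_1),\dots,\ell_v(y_k))\big\|^2d\Gamma^k.$$

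*Proof.* For a set $U$ of sample indices, let $C_U=\operatorname{cum}(\theta,(\ell_v(y_t))_{t\in U})$, computed with the $y_t$ held fixed. Define
$$\Psi=\sum_{|U|\le D}\frac{C_U}{\prod_{t\in U}\ell_v(y_t)}.$$
Since $\int\ell_v\,d\Gamma=1$ is constant in $v$, we have $\int C_U\,d\Gamma(y_t)=0$ for $t\in U$. The summands of $\Psi$ are therefore orthogonal given $v$, and $\mathbb E\|\Psi\|^2\le\sum_k(T'/c_0)^kS_k$.

For the same reason, only sets $U\subseteq I$ contribute to $\mathbb E\langle F_I,\Psi\rangle$. The moment–cumulant identity
$$\sum_{U\subseteq I}C_U\,\mathbb E_v\prod_{t\in I\setminus U}\ell_v(y_t)=\mathbb E_v\Big[\theta\prod_{t\in I}\ell_v(y_t)\Big]$$
now gives $\mathbb E\langle F_I,\Psi\rangle=\mathbb E\langle F_I,\theta\rangle$. Sum over $I$ and apply Cauchy–Schwarz. ∎

*Proof of Theorem 2.* Put $d=p-R+1$, $\delta=h^{-8/q}/N_*$, $L=1/\delta$ and $\Lambda=h/R$. For small $\varepsilon$,
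$$T\delta^4\le Rh^{-8},\qquad T\delta^{\nu-4}\le Rh^{-8},\qquad R\delta^4\ge h^{10}.\tag{7}$$

*Step 1: Reveal the outliers.* Fix $j$, and condition on all other columns and their source values. Then $v=a_j$ is uniform on the unit sphere of a known $d$-dimensional space $\mathcal W$. The data reduce to $y_t=s_{tj}v+\eta_t\in\mathcal W$.

Let $\phi$ be the standard normal density. For large $R$, $f\ge\phi$ on $\{|s|>L\}$. Given $s_{tj}=s$, flag observation $t$ with probability $(1-\phi(s)/f(s))\mathbf 1\{|s|>L\}$. An unflagged source value has density
$$f_0\propto f\,\mathbf 1\{|s|\le L\}+\phi\,\mathbf 1\{|s|>L\}.$$
An unflagged $y_t$ thus has density $\ell_v(y)=(f_0/\phi)(v^\top y)$ relative to the standard Gaussian measure $\Gamma$ on $\mathcal W$. It satisfies $c_0\le\ell_v\lesssim e^{L^2/2}$, where $c_0=\inf f/\phi>0$.

Reveal the flags, the flagged $y_t$, and the projection $v_0$ of $v$ onto their span. The likelihood of the flagged observations depends on $v$ only through $v_0$. Hence $v-v_0$ is conditionally uniform on a sphere in the orthogonal complement of that span in $\mathcal W$.

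Choose an orthonormal basis $e_1,e_2,\dots$ of this complement from the revealed data, and also reveal $\lambda_i=|e_i^\top v|$. Let $\mathcal G_j$ be all the information revealed so far. Writing $v_0=\lambda_0e_0$ with $\lambda_0=\|v_0\|_2$, we have, given $\mathcal G_j$,
$$v=\lambda_0e_0+\sum_{i\ge1}\lambda_i\sigma_ie_i,\tag{8}$$
with independent uniform signs $\sigma_i$. Given also $v$, the unflagged observations are i.i.d. with density $\ell_v$. As a function of them, $F$ still has sample degree at most $h$.

*Step 2: Few sources are exposed.* Define the $\mathcal G_j$-measurable event
$$E_j=\{\lambda_0>\delta\}\cup\{\max_{i\ge1}\lambda_i^2>\Lambda\}.$$
Let $Q=\sum_ts_{tj}^2\mathbf 1\{|s_{tj}|>L\}$. By (7),
$$\mathbb EQ\lesssim T\delta^{\nu-2}=o(d\delta^2),\qquad\operatorname{Var}Q\lesssim T\delta^{\nu-4}\le(d\delta^2)^2/h.$$
So (4), with $K$ large, gives $\mathbb P(Q>d\delta^2/4)\lesssim T(d\delta^2)^{-\nu/2}$.

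Suppose $Q\le d\delta^2/4$. There are then at most $Q/L^2\le d/16$ flags. The flagged $\eta_t$ are independent standard Gaussian vectors in a space of dimension $d-1$. Their matrix has least singular value at least $\sqrt d/2$, except with probability $e^{-\Omega(d)}$ [17]. The Gram matrix of the flagged $y_t$ dominates that of the flagged $\eta_t$, and $y_t^\top v_0=s_{tj}$ for flagged $t$. Therefore $\lambda_0^2\le4Q/d\le\delta^2$.

With at most $d/16$ flags, the spherical cap bound shows that some $\lambda_i^2$, $i\ge1$, exceeds $\Lambda$ with probability at most $2de^{-d\Lambda/4}$. This is smaller than every power of $1/R$. Altogether,
$$\sum_j\mathbb P(E_j)\lesssim m_*\,h^{8\nu/q}(\log R)^{\nu/2}.\tag{9}$$

*Step 3: Hermite coefficients.* Let $\hat f_i=\mathbb E_{f_0}\mathrm{He}_i(s)/\sqrt{i!}$ and $\chi(z)=\sum_{i\ge1}\hat f_i^2z^i$. The odd coefficients vanish, and $|\hat f_2|\lesssim L^{2-\nu}\le L^{-2}$.

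For a standard normal $g$, we have $\mathrm{He}_i(s)=\mathbb E(s+\sqrt{-1}\,g)^i$ and $(\mathbb E|g|^i)^2\le2^ii!$. For $i\ge4$, we also have $\mathbb E_{f_0}|s|^i\lesssim L^{i-4}+\mathbb E|g|^i$. These facts give
$$\hat f_i^2\le C_1^i\big(L^{2i-8}/i!+1\big),\qquad i\ge4.$$
Summing, $\chi(z)\lesssim L^{-4}z^2+L^{-8}e^{C_1zL^2}+z^4$ for $0\le z\le1/(2C_1)$. For larger $z\le1$, Parseval's identity gives $\chi(z)\le\int f_0^2/\phi\lesssim e^{L^2/2}$. Hence
$$\chi(4\delta^2)\le C\delta^8,\qquad\chi(z)\le Ce^{Cz/\delta^2}\quad(0\le z\le1).\tag{10}$$

By Hermite orthogonality, the functions $\ell_v-1\in L^2(\Gamma)$ have the same inner products as the vectors $\bigoplus_{i\ge1}\hat f_iv^{\otimes i}$. For $\theta=v^{\otimes r}$, multilinearity of cumulants therefore gives
$$S_k=\sum_{i_1,\dots,i_k\ge1}\hat f_{i_1}^2\cdots\hat f_{i_k}^2\,\big\|\operatorname{cum}(v^{\otimes r},v^{\otimes i_1},\dots,v^{\otimes i_k})\big\|^2.\tag{11}$$

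*Step 4: Count the nonzero cumulants.* Work on $E_j^c$, and put $n=r+i_1+\dots+i_k$. In the basis (8), an entry of the cumulant tensor is indexed by a word $w$ of length $n$ in the letters $0,1,2,\dots$, divided into $k+1$ blocks. The entry equals $\prod_l\lambda_{w_l}$ times a joint cumulant of $k+1$ products of signs. That cumulant has magnitude at most $\sum_\pi(|\pi|-1)!\le(k+1)^k$, where $\pi$ ranges over partitions of the blocks.

The entry vanishes unless both of the following hold:

- every nonzero letter occurs an even number of times, by sign symmetry;
- shared nonzero letters connect all the blocks, by independence.

Let $\omega=v^\top v'$, where $v'$ is a conditionally independent copy of $v$. The first condition alone gives
$$\|\operatorname{cum}(\cdots)\|^2\le(k+1)^{2k}\,\mathbb E\omega^n.\tag{12}$$

For a finer bound, group words by their *pattern*: the partition of the nonzero positions into classes carrying the same letter. If the class sizes are $n_1,n_2,\ldots\ge2$, put $b=\sum_l(n_l-1)$. Connectivity forces $b\ge k$, and there are at most $2b$ nonzero positions. A pattern is determined by its $b$ pairs of consecutive positions within classes, so there are at most $n^{2b}$ patterns for each $b$.

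Since $\lambda_0\le\delta$ and $\sum_{i\ge1}\lambda_i^{2n_l}\le\Lambda^{n_l-1}$, the sum of $\prod_l\lambda_{w_l}^2$ over the words of one pattern is at most $\delta^{2n-4b}\Lambda^b$. If $n\le h^2$, then $n^2\Lambda/\delta^4\le h^5/(R\delta^4)\le1/2$. Summing over $b\ge k$ gives
$$\|\operatorname{cum}(\cdots)\|^2\le2(k+1)^{2k}\,\delta^{2n}\Big(\frac{h^5}{R\delta^4}\Big)^k\qquad(n\le h^2).\tag{13}$$

*Step 5: Sum the series.* We bound $\sum_{k\le h}(T/c_0)^kS_k$. By (7), (10) and (13), the terms of (11) with $n\le h^2$ contribute at most
$$2\delta^{2r}\sum_{k\le h}\Big(\frac{CTh^7\chi(\delta^2)}{R\delta^4}\Big)^k\le2\delta^{2r}\sum_{k\ge0}(C'/h)^k\le4\delta^{2r}.$$

For $n>h^2$ we use (12). Since $r\le h$ and $|\omega|\le1$, these terms contribute to $S_k$ at most $(k+1)^{2k}$ times
$$2^{-(h^2-h)}\chi(4\delta^2)^k+\mathbb E\big[\chi(|\omega|)^k;\,|\omega|>2\delta^2\big].\tag{14}$$
The variable $\omega-\lambda_0^2$ is a Rademacher sum of variance $\sum_{i\ge1}\lambda_i^4\le\Lambda\le\delta^4h^{-9}$. Thus $\mathbb P(|\omega|>2\delta^2)\le2e^{-h^9/2}$. Its sub-Gaussian moment generating function, together with (10), also gives $\mathbb E\chi(|\omega|)^{2k}\le e^{Ch}$.

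By Cauchy–Schwarz, (14) is at most $2^{-h^2/2}$ for large $R$. The remaining factors sum to $e^{O(h\log R)}$, so the terms with $n>h^2$ contribute at most $e^{-h}$ in all. Proposition 2 now shows that, on $E_j^c$,
$$\big(\mathbb E[\langle F,a_j^{\otimes r}\rangle\mid\mathcal G_j]\big)^2\le(4\delta^{2r}+e^{-h})\,\mathbb E[\|F\|^2\mid\mathcal G_j].\tag{15}$$

*Step 6: Sum over sources.* The tensors $a_j^{\otimes r}$ are orthonormal, so $\|\sum_j\mathbf 1_{E_j}a_j^{\otimes r}\|^2=\sum_j\mathbf 1_{E_j}$. Apply Cauchy–Schwarz to this part of $\Theta_r$, and apply (15) to each remaining term. This gives
$$\sqrt{Y_r(F)}\le\Big(\sum_j\mathbb P(E_j)\Big)^{1/2}+R\big(4\delta^{2r}+e^{-h}\big)^{1/2}.$$
Since $\delta\le R^{-(\gamma-1)/q}$, the second term is at most $R^{\mu/2}$ once $r\ge r_0(\nu,\gamma)$. The theorem follows from (9) on taking $8\nu\varepsilon/q<\zeta$. ∎

*Remark (scope).* Theorem 2 is unconditional for its class of estimators. Like other low-degree bounds, it is evidence of polynomial-time hardness and does not prove it. The procedure of Theorem 1 normalizes and thresholds its iterates, so it is not itself in the class. The converse also needs the $R/\log R$ Gaussian directions, whereas Theorem 1 holds with or without them.

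### D. The Model-Order Ceiling

**Corollary 1 (Threshold for restoring contrast).** *Define*
$$\gamma_\nu=\begin{cases}\dfrac{\nu^2-4\nu+8}{4\nu-8},&4<\nu\le8,\\[3mm] \dfrac{3\nu-4}{\nu+4},&8\le\nu\le12,\\[3mm] 2,&\nu\ge12.\end{cases}$$

*(a) If $\nu<12$ and $\gamma>\gamma_\nu$, a unit vector $u$ with $\kappa(u)=(1-o(1))\kappa_0$ can be found in polynomial time with probability $1-o(1)$.*

*(b) If $1<\gamma<\gamma_\nu$, there is $c>0$ such that the following holds in the setting of Theorem 2. Let $u$ be a vector-valued estimator of sample degree at most $R^c$ whose terms have finite moments of order $2r_0$, scaled so that $\mathbb E\|u\|_2^{2r_0}\le1$. Then $\mathbb E|\kappa(u)|=O(R^{-c})$.*

*Proof.* The exponent $\mu$ is affine and increasing in $\gamma$. It equals $2-\nu/2<0$ at $\gamma=1$ and $\min(1,3-\nu/4)$ at $\gamma=1+q/4$. For $\nu<12$ its zero is $\gamma_\nu$, and for $\nu\ge12$ it is negative whenever $\gamma<2$. Part (a) follows from Theorem 1, after discarding observations if necessary.

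For (b), take $r=r_0$ and $F=u^{\otimes r}$, which has sample degree at most $rR^c$. We have
$$\sum_j(a_j^\top u)^4\le\|u\|_2^2\max_j(a_j^\top u)^2\le\|u\|_2^2\,\langle F,\Theta_r\rangle^{2/r}.$$
Hölder's inequality and the scaling give $\mathbb E|\kappa(u)|\le|\kappa_0|\,Y_r(F)^{1/r}$. Apply Theorem 2 with $\zeta=-\mu/2>0$. ∎

## III. Examples

The table evaluates (2) and Corollary 1 for Student-$t$ sources. The entries are asymptotic orders, up to subpolynomial factors, and are not simulation results.

| Degrees of freedom $\nu$ | Yield $m_*$ | Ceiling on $R$ for purification |
|---|---|---|
| 5 | $T^6/R^{13/2}$ | $T^{12/13}$ |
| 6 | $T^4/R^5$ | $T^{4/5}$ |
| 8 | $T^3/R^5$ | $T^{3/5}$ |
| 10 | $T^{7/2}/R^{13/2}$ | $T^{7/13}$ |
| 12 | $T^4/R^8$ | at most $T^{1/2}$ |

**Eight degrees of freedom.** This is the source law used in [2] to illustrate the $\sqrt T$ crossover. At $T=R^{1.8}$, the kurtosis of a balanced projection is below the sampling scale by a factor of about $R^{0.1}$. Kurtosis FastICA started at large observations nevertheless isolates $R^{0.4-o(1)}$ sources. The screening inequality of [2] remains valid for balanced projections, but it does not limit the model order at which contrast can be restored.

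**Ten degrees of freedom.** These sources satisfy the moment hypotheses of both [2] and [3]. For $13/7<\gamma<2$, polynomially many of them can be isolated, while every low-degree estimator in Theorem 2 has yield $o(\sqrt R)$. Purification thus becomes feasible with polynomially fewer samples than low-degree separation of a constant fraction of the sources.

## IV. Conclusion

For power-law sources, the number that can be purified below the full-separation scale is governed by the count $m_*$ of source values exceeding $\sqrt R\,(R/T)^{1/q}$. A fixed-point procedure attains this count, and a low-degree bound matches its exponent. The $\sqrt T$ ceiling is exceeded by a power of $T$ for every tail index between four and twelve, and low-degree estimators cannot exceed it by a power from twelve onward. Two cases remain open: the converse for exactly square noiseless mixing, and the guarantee under unknown covariance when $\nu<8$.
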